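# THE EXACT EXPONENT OF ERROR BOUNDS BASED ON THE OBSERVED SHATTER COEFFICIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider countable classes of $\{0,1\}$-valued loss functions, and error bounds that use an i.i.d. sample only through the empirical error and the number of observed error patterns. For each fixed error level below one, we determine the worst-case probability that these two statistics are misleading, up to a factor polynomial in the sample size. We also find all the coefficients with which the linear error bound of Vapnik and Chervonenkis holds in data-dependent form. A single family of examples gives all the lower bounds.

*Key words and phrases:* Statistical learning theory, data-dependent error bounds, shatter coefficient, lower bounds, large deviations.

## 1. Introduction

An error bound can be used by a learning algorithm only if it can be evaluated on the data. Bousquet (2003) takes as a benchmark the relative error inequality of Vapnik and Chervonenkis, extends it by means of local Rademacher averages, and closes by asking for versions that depend on the sample alone. The question already makes sense for the benchmark. There the size of a class is measured by counting the patterns of errors that its functions produce, and this count can be made on the training sample. Our purpose is to find out how good a bound of this kind can be.

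There is a tempting guess. For one function, the probability of a misleading empirical error is governed by Chernoff's inequality. For a finite class one multiplies by the number of functions. Functions with the same pattern cannot be told apart on the sample, so one would like to multiply by the number of observed patterns instead. This is not a proof, because the patterns depend on the data. The usual remedy is to count them on a second, virtual sample and to come back to the real one with a concentration inequality. Both steps lose constant factors in the exponent, and it is not clear which losses are real.

It turns out that the guess gives the right exponent as long as the empirical error is above an explicit threshold, which for small errors is about half the expected error. Below the threshold it is false. This is the regime that matters for an algorithm which fits the data well.

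The reason is that a class has two ways of misleading us. It may contain many unrelated functions, one of which is lucky. It may also memorize the data on some region and be wrong on the rest of that region. In the second case, a sample that puts few points in the region also shows few patterns, so that bad luck hides the size of the class. We construct classes that combine the two mechanisms, and we prove that no class does worse than the best combination, up to a polynomial factor in the probability.

This has two consequences. First, we identify the smallest valid bound that is monotone in the empirical error and in the number of patterns, up to logarithmic corrections in the confidence parameter and rounding terms. Second, we describe exactly the possible coefficients of bounds that are linear in the empirical error, the logarithm of the number of patterns and the confidence parameter.

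All results concern binary losses and the worst case over classes and distributions. They show how far the benchmark inequality of Bousquet (2003) can be improved in data-dependent form. We make no optimality claim about bounds that use other statistics, such as Rademacher averages.

Section 2 sets up the problem. Section 3 presents the exponential inequality behind the upper bounds, and Section 4 reviews earlier work. The main result is stated and discussed in Section 5. The longer proofs are in the Appendix.

## 2. Preliminaries

### 2.1 *Notation and definitions*

Let $T_1,T_2,\dots$ be independent observations (input-output pairs) with distribution $P$. Throughout, $\mathcal F$ is a non-empty countable class of measurable $\{0,1\}$-valued functions. Any such class can be realized as a loss class in classification, by taking the label to be identically zero. We write
$$Pf=\mathbb E[f(T_1)],\qquad S_n(f)=\sum_{i=1}^n f(T_i),\qquad P_nf=\frac{S_n(f)}n .$$
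The *observed shatter coefficient* is the number of error patterns
$$N_n=\#\{(f(T_1),\dots,f(T_n)):f\in\mathcal F\},\qquad N_0=1 .$$
With open balls, it is the empirical covering number $N(\mathcal F,n^{-1/2})$ of Bousquet (2003).

Logarithms are natural unless a base is shown. A supremum of non-negative numbers over an empty set is zero. For probability vectors we put $\mathrm{KL}(\nu,\mu)=\sum_i\nu_i\log(\nu_i/\mu_i)$, and $\mathrm{kl}(u,v)$ denotes this quantity for $(u,1-u)$ and $(v,1-v)$.

### 2.2 *The probability of a misleading sample*

A sample is misleading if some function has a large expected error although its empirical error and the number of patterns are both small. For $0<p<1$ and $q,h\ge0$, define
$$\pi_n(p,q,h)=\sup_{P,\mathcal F}\ \mathbb P\Big[\log N_n\le nh\ \text{ and }\ \exists f\in\mathcal F:\ Pf\ge p,\ P_nf\le q\Big],$$
where the supremum is over all spaces, distributions and classes. The guess described in the introduction is that, for $q\le p$,
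$$\pi_n(p,q,h)\le e^{-n(\mathrm{kl}(q,p)-h)} .\tag{2.1}$$

## 3. An exponential inequality for the observed shatter coefficient

### 3.1 *Result*

Let $a>0$, let $z\in(0,1]$, and let $\ell$ be a non-increasing affine function on $[0,1]$. We call $(a,z,\ell)$ *admissible* if
$$\ell(y)\ge(1-y+zy)^a\quad\text{for all }y\in[0,1],\qquad\text{and}\qquad \ell(1)\ge2^{-a}.$$
The first condition accounts for lucky functions and the second for memorization.

**THEOREM 3.1.** *Let $(a,z,\ell)$ be admissible, and let $M$ be a Poisson variable with mean $\lambda>0$, independent of the observations. Then*
$$\mathbb E\Big[N_M^{-a}\,\sup_{f\in\mathcal F}\,e^{\lambda(1-\ell(Pf))}z^{aS_M(f)}\Big]\le1 .$$

Here the number of patterns is inside the expectation and is counted on the same sample as the errors. No separate concentration step will be needed.

### 3.2 *Consequences*

There are two ways to return to a fixed sample size. One keeps a constant prefactor, and the other keeps the exact exponent.

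**COROLLARY 3.1.** *If $(a,z,\ell)$ is admissible, then for all $n\ge1$ and $p\in[0,1]$,*
$$\mathbb E\Big[N_n^{-a}\sup_{f\in\mathcal F}e^{n(1-\ell(Pf))}z^{aS_n(f)}\Big]\le2,\tag{3.1}$$
$$\mathbb E\Big[N_n^{-a}\sup_{f\in\mathcal F:\,Pf\ge p}z^{aS_n(f)}\Big]\le e\sqrt n\,\ell(p)^n .\tag{3.2}$$

PROOF. For (3.1), take $\lambda=n$. The integrand in Theorem 3.1 is non-increasing in $M$, and $\mathbb P[M\le n]\ge1/2$ for a Poisson variable with integer mean $n$ (Teicher (1955)).

For (3.2), keep only the event $\{M=n\}$ and the functions with $Pf\ge p$. Since $\ell$ is non-increasing, the left side of (3.2) is at most $n!\,\lambda^{-n}e^{\lambda\ell(p)}$. Take $\lambda=n/\ell(p)$ and use $n!\le e\sqrt n\,(n/e)^n$. □

## 4. Previous work

### 4.1 *Counting on a virtual sample*

The double sample argument is due to Vapnik and Chervonenkis (1971). Its relative version, with the constants of Anthony and Shawe-Taylor (1993), gives inequality (4.3) of Bousquet (2003). This states that with probability at least $1-e^{-\varepsilon}$, for all $f\in\mathcal F$ and $\alpha>0$,
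$$Pf\le(1+\alpha)P_nf+\frac4n\Big(1+\frac1{4\alpha}\Big)\big(\log 4\mathbb E[N_n^2]+\varepsilon\big).\tag{4.1}$$
Portier (2026) lowers the prefactor in the growth function form of the relative inequality from $4$ to $3/2$, with the same exponent. Better exponents are obtained by enlarging the virtual sample, as in Devroye (1982), Catoni (2004) and Leboeuf *et al.* (2021). The patterns must then be counted on many more points than were observed.

### 4.2 *Counting on the observed sample*

Boucheron *et al.* (2000) proved that $\log N_n$ is concentrated and that $\log\mathbb E[N_n]\le\mathbb E[\log_2N_n]$. This makes such bounds data-dependent at the cost of constant factors. The closest result to ours is that of Lugosi and Wegkamp (2004), who combine it with the relative inequality. Their Lemma 4.3, whose constants were not meant to be optimal, gives
$$\forall f\in\mathcal F,\quad Pf\le2P_nf+\frac{64\log N_n+144\log n}{n}\tag{4.2}$$
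with probability at least $1-9/n^2$.

Taken separately, the two mechanisms in our example are classical. Independent errors show that the union bound is sharp, and shattered sets underlie the lower bounds of Ehrenfeucht *et al.* (1989). On the side of the upper bound, comparing a noisy observation with an exact observation of a random subset of coordinates is an idea found in Samorodnitsky (2020). We do not use that inequality, but our interpolation is in the same spirit.

## 5. Main result

### 5.1 *Statement*

Let $\mu=(\mu_*,\mu_1,\mu_0)$ and $\nu=(\nu_*,\nu_1,\nu_0)$ be probability vectors. They will be the true and the observed proportions of three kinds of points: those in a memorized region, errors outside that region, and correct points outside it. For $0\le p<1$ and $q,h\ge0$, define
$$I(p,q,h)=\min_{\mu,\nu}\ \max\big\{\mathrm{kl}(\nu_*,\mu_*),\ \mathrm{KL}(\nu,\mu)+\nu_*\log2-h\big\},\tag{5.1}$$
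where the minimum is subject to
$$\mu_0=1-p,\qquad\nu_1\le q,\qquad\nu_*\log2\le h .$$
This is a convex program in three real variables.

**THEOREM 5.1.** *For all $n\ge1$, $p\in(0,1)$ and $q,h\ge0$,*
$$\frac{(1-p)^2}{120\,n^4}\;e^{-nI(p,q,h)}\ \le\ \pi_n(p,q,h)\ \le\ e\sqrt n\;e^{-nI(p,q,h)} .$$
*The lower bound uses only finite classes on finite spaces.*

Inverting the exponent gives the optimal error bound. For $\delta\ge0$, let
$$U(q,h,\delta)=\sup\{p\in[0,1):I(p,q,h)\le\delta\}.$$

**COROLLARY 5.1.** *Let $n\ge1$ and $\varepsilon>0$.*

(a) *For all $P$ and $\mathcal F$, with probability at least $1-e^{-\varepsilon}$,*
$$\forall f\in\mathcal F,\quad Pf\le U\Big(P_nf,\ \frac{\log (2N_n)}n,\ \frac{\varepsilon+1+3\log n}n\Big).$$

(b) *Suppose that $\varepsilon\ge5+6\log n$. Let $\Psi\ge0$ be non-decreasing in both arguments. Assume that for all $P$ and $\mathcal F$, with probability at least $1-e^{-\varepsilon}$, every $f\in\mathcal F$ satisfies $Pf\le\Psi(S_n(f),N_n)$. Then for all integers $0\le k\le n$ and $1\le N\le2^n$,*
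$$\Psi(k,N)\ge U\Big(\frac kn,\ \frac{\log N}n,\ \frac{\varepsilon-5-6\log n}n\Big)-\frac1n .$$

For bounds shaped like (4.1) and (4.2), the answer involves no logarithmic correction.

**THEOREM 5.2.** *For $K,A,B>0$, the following are equivalent.*

(a) *There is a constant $C$ such that for all $n\ge1$, $\varepsilon>0$, $P$ and $\mathcal F$, with probability at least $1-e^{-\varepsilon}$,*
$$\forall f\in\mathcal F,\quad Pf\le KP_nf+\frac{A\log N_n+B\varepsilon+C}{n}.$$

(b) *The coefficients satisfy*
$$A(1-e^{-K/A})\ge1,\qquad B(1-e^{-K/B})\ge1,\qquad B(1-2^{-A/B})\ge1 .\tag{5.2}$$

*When* (b) *holds, one can take $C=B\log2$.*

### 5.2 *Discussion*

The exponent has a closed form in several regimes.

**PROPOSITION 5.1.** *Let $p\in(0,1)$ and $p_0=p/(2-p)$.*

(i) *If $p_0\le q\le p$, then $I(p,q,h)=(\mathrm{kl}(q,p)-h)_+$.*

(ii) *If $q+h/\log2\le p_0$, then $I(p,q,h)=\mathrm{kl}(q+h/\log2,\,p)$.*

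(iii) *If $q<p_0$ and $0<h<\mathrm{kl}(q,p)$, then $I(p,q,h)<\mathrm{kl}(q,p)-h$.*

(iv) *If $h\le p\log2$, then $I(p,0,h)=\mathrm{kl}(h/\log2,\,p)$.*

Thus the guess (2.1) is correct up to the factor $e\sqrt n$ when $q\ge p_0$. When $q<p_0$, it fails by an exponential factor for every $h>0$ at which it is non-trivial. For instance, at $p=0.1$, $q=0$ and $h=0.07$ it predicts a probability below $e^{-0.035n}$, whereas the true exponent is zero.

By (iv), a function that fits the training sample perfectly has the same worst-case exponent as a fixed function making $\log_2N_n$ mistakes on a test sample of size $n$. This recalls the binomial bound of Campi and Garatti (2008) for convex programs, with $\log_2N_n$ in place of the dimension. By (ii), the same exchange rate of one mistake per bit holds for positive empirical errors, far enough in the tail.

Each condition in (5.2) comes from one example: many independent functions, a single function, and a memorized region. If $N_n$ is replaced by the cardinality of a finite class, the first two conditions suffice. Indeed, for $c=\min(A,B)$ they give $\mathbb E\exp((nPf-KS_n(f))/c)\le1$, and one sums over $f$.

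The third condition is therefore the exact price of counting on the sample. It forces $A>1/\log2$, and it forces $A\ge2$ when $A=B$, however large $K$ is. All three conditions are equalities at $(K,A,B)=(2\log2,2,2)$, which gives
$$Pf\le(2\log 2)\,P_nf+\frac{2(\log(2N_n)+\varepsilon)}n .$$
None of these three coefficients can be lowered with the other two fixed. With the same coefficient of $P_nf$, the remainder in (4.1) is about $6.6(\log4\mathbb E[N_n^2]+\varepsilon)/n$, and it cannot be computed from the data.

### 5.3 *Sketch of the proof*

For the lower bound, we split the space in two. The class shatters the first part, which has mass $\mu_*$. On the second part it offers $J$ functions with independent errors. Seeing a proportion $\nu_*$ of the sample in the first part costs $\mathrm{kl}(\nu_*,\mu_*)$ in the exponent and creates at most $2^{n\nu_*}$ patterns. The rest of the allowance $e^{nh}$ is spent on $J$. The two terms in (5.1) correspond to whether or not $J$ is large enough to make a lucky function likely.

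For Theorem 3.1 with $a\le1$, we start from an auxiliary sample on which the number of patterns is divided by itself. We gradually delete this sample while the real one grows. The numerator is a weighted count of patterns on the auxiliary sample, and the denominator counts patterns on both samples together. If auxiliary points are deleted at $2^{-a}$ times the rate at which real points arrive, the $a$-th moment of the ratio cannot increase. This step uses concavity. For $a>1$ we compare the two samples on all subclasses at once instead.

Finally, convex duality shows that the best admissible triple in (3.2) matches the best example.

## 6. Conclusion

For binary losses, we have found the exact exponent governing error bounds built from the empirical error and the observed shatter coefficient, and the exact set of coefficients for linear bounds. A better exponent requires more information about the sample, the class or the distribution.

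The polynomial factor in Theorem 5.1 is not determined. It would also be interesting to know the exponent when only patterns with few errors are counted, which would be closer to the local averages of Bousquet (2003).

## Appendix

### A. Standard tools

**Poisson samples.** A *configuration* is a finite multiset of points, and $\xi+x$ is $\xi$ with the point $x$ added. A Poisson sample $X_t$ of mean $t$ consists of a Poisson($t$) number of independent points with law $P$. For bounded measurable $g$, differentiating the Poisson weights gives
$$\frac d{dt}\mathbb E[g(X_t)]=\mathbb E\int\big(g(X_t+x)-g(X_t)\big)\,dP(x)\tag{A.1}$$
(see also Last and Penrose (2017)). Below, $g$ will also depend on $t$ in a compact interval. It will be uniformly bounded, uniformly Lipschitz in $t$, and right differentiable. The expectation is then Lipschitz, and its right derivative $\partial_t$ is given by (A.1) and the product rule, by dominated convergence.

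**Gibbs' inequality.** For $c_1,c_0>0$ and $u,s\in[0,1]$,
$$\mathrm{kl}(u,s)-u\log c_1-(1-u)\log c_0\ \ge\ -\log\big(sc_1+(1-s)c_0\big),\tag{A.2}$$
with equality at $u=sc_1/(sc_1+(1-s)c_0)$.

**LEMMA A.1.** *Let $\mu,\nu$ be probability vectors indexed by $\{0,\dots,d\}$, with $\mu_0>0$ and $\mathrm{KL}(\nu,\mu)<\infty$. Put $k_i=\lfloor n\nu_i\rfloor$ for $i\ge1$ and $k_0=n-\sum_{i\ge1}k_i$. The probability that $n$ independent draws from $\mu$ have counts $k$ is at least*
$$\Big(\frac{\mu_0}{2en^2}\Big)^de^{-n\mathrm{KL}(\nu,\mu)} .$$

PROOF. There are at most $(n+1)^d$ vectors of counts, and $k$ is the most likely one under the law $k/n$ (Cover and Thomas (2006), Section 11.1). By a change of measure, the probability is at least $(2n)^{-d}e^{-n\mathrm{KL}(k/n,\mu)}$.

The function $\psi(x)=x\log(x/(en))$ is convex and decreasing on $[0,n]$, and
$$n\mathrm{KL}(\nu,\mu)=n+\sum_i\psi(n\nu_i)+\sum_in\nu_i\log(1/\mu_i).$$
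Replace $n\nu$ by $k$. In the first sum the term $i=0$ does not increase, and each other term increases by at most $\psi(0)-\psi(1)=\log(en)$. The second sum increases by at most $d\log(1/\mu_0)$. □

### B. Proofs

We begin with Theorem 3.1. Passing to a subclass can only decrease the number of patterns, so by monotone convergence we may assume that $\mathcal F$ is finite. We write $N(\xi)$ for the number of patterns of $\mathcal F$ on a configuration $\xi$, and $\xi(f)=\sum_{x\in\xi}f(x)$.

**LEMMA B.1.** *Let $(a,z,\ell)$ be admissible with $a\le1$. If $m_0,m_1\in[0,1]$ and $m_0+m_1\ge1$, then*
$$\big(z+(1-z)m_0\big)^a-2^{-a}(m_0+m_1)^a\le\ell(m_1)-2^{-a}.$$

PROOF. The right side is non-negative. Put $s=m_0+m_1-1$ and choose $y\in[0,1]$ with $m_1=s+(1-s)y$, so that $m_0=1-(1-s)y$. With $v=1-y+zy$, the left side equals
$$\big(s+(1-s)v\big)^a-\big(s+(1-s)/2\big)^a .$$
This is non-positive if $v\le1/2$. Otherwise, since $s+(1-s)u\ge u$ for $u\le1$, and since $a\le1$, it equals
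$$(1-s)\int_{1/2}^va\big(s+(1-s)u\big)^{a-1}du\ \le\ (1-s)(v^a-2^{-a}).$$
By admissibility, this is at most $(1-s)(\ell(y)-2^{-a})+s(\ell(1)-2^{-a})=\ell(m_1)-2^{-a}$. □

PROOF OF THEOREM 3.1 FOR $a\le1$. The proof has three steps.

*1. Interpolation.* Put $\rho=2^{-a}$. For $t\in[0,\lambda]$, let $X$ and $Y$ be independent Poisson samples with means $t$ and $\rho(\lambda-t)$. Partition $\mathcal F$ into cells $\tau$ according to the pattern on $Y$, and define
$$w_f=e^{t(1-\ell(Pf))/a}z^{X(f)},\qquad W=W_t(X,Y)=\sum_\tau\max_{f\in\tau}w_f,$$
$$\Phi(t)=\mathbb E\big[W^aN(X+Y)^{-a}\big].$$
At $t=0$ we have $W=N(Y)$, so $\Phi(0)=1$. At $t=\lambda$ there is a single cell, so $\Phi(\lambda)$ is the expectation to be bounded. Both $W$ and $\partial_t\log W$ are uniformly bounded, so the rule of Appendix A applies. It suffices to show that $\partial_t\Phi\le0$.

*2. Increments.* For $j\in\{0,1\}$, let
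$$m_j(x)=\frac1W\sum_\tau\max\{w_f:f\in\tau,\ f(x)=j\}.$$
Then $m_0,m_1\in[0,1]$ and $m_0+m_1\ge1$. Adding $x$ to $Y$ splits the cells, so
$$W_t(X,Y+x)=W\,(m_0(x)+m_1(x)).$$
Adding $x$ to $X$ multiplies $w_f$ by $z+(1-z)(1-f(x))$, so
$$W_t(X+x,Y)\le W\,(z+(1-z)m_0(x)).$$
Finally, for suitable maximizers $f_\tau$ in the cells,
$$a\,\partial_tW=\sum_\tau w_{f_\tau}\big(1-\ell(Pf_\tau)\big)\le W\int\big(1-\ell(m_1(x))\big)\,dP(x).$$
The inequality holds because $1-\ell$ is affine and non-decreasing, and $\sum_\tau w_{f_\tau}f_\tau(x)\le Wm_1(x)$.

*3. Sign of the derivative.* Write $\varphi=N(X+Y)^{-a}$ and $\varphi_x=N(X+Y+x)^{-a}$, so that $0\le\varphi_x\le\varphi$. Apply (A.1) to $X$ and to $Y$, whose means have derivatives $1$ and $-\rho$. Collecting terms gives
$$\partial_t\Phi\le\mathbb E\Big[W^a\!\int\!\Big(\big[(z+(1-z)m_0)^a-\rho(m_0+m_1)^a\big]\varphi_x-\big[\ell(m_1)-\rho\big]\varphi\Big)dP(x)\Big].$$
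By Lemma B.1, the first bracket in the integral is at most the second, which is non-negative. Hence $\partial_t\Phi\le0$. □

PROOF OF THEOREM 3.1 FOR $a>1$. Again there are three steps.

*1. Reduction.* Put $\rho=\max(z,1/2)^a$ and $\gamma=1-\rho$. Admissibility gives $\ell(0)\ge1$ and $\ell(1)\ge\rho$, hence $1-\ell(y)\le\gamma y$. Since also $z^a\le\rho$, it suffices to prove, for some $b\le a$, that
$$\mathbb E\Big[N_M^{-b}\max_{f\in\mathcal F}e^{\lambda\gamma Pf}\rho^{S_M(f)}\Big]\le1 .\tag{B.1}$$
If $\rho\ge1/2$, this holds with $b=1$ by the case already proved, applied to the triple $(1,\rho,y\mapsto1-\gamma y)$. Otherwise we write $\rho=2^{-b}$ with $1<b\le a$. Note that then $\gamma>\rho$.

*2. Two differential inequalities.* Let $\varphi(\xi)=N(\xi)^{-b}$. For $\mathcal G\subset\mathcal F$, let $N_{\mathcal G}$ count the patterns of $\mathcal G$, with $N_\emptyset=0$, and let $\mathcal G_j^x=\{f\in\mathcal G:f(x)=j\}$. With $X$ and $Y$ Poisson samples of means $t$ and $\rho t$, define
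$$u_t(\mathcal G,\xi)=\mathbb E\Big[\varphi(\xi+X)\max_{f\in\mathcal G}e^{t\gamma Pf}\rho^{X(f)}\Big],\qquad v_t(\mathcal G,\xi)=\mathbb E\big[\varphi(\xi+Y)N_{\mathcal G}(Y)^b\big].$$
Then $u_0=v_0$. Consider the positive linear operator
$$(\mathcal Ag)(\mathcal G,\xi)=\int\big(\gamma g(\mathcal G_1^x,\xi)+\gamma g(\mathcal G_0^x,\xi+x)+\rho g(\mathcal G,\xi+x)\big)\,dP(x).$$
For any non-negative weights $w_f$,
$$\max_{\mathcal G}w_fPf\le\int\max_{\mathcal G_1^x}w_f\,dP(x),\qquad\max_{\mathcal G}w_f\rho^{f(x)}\le\rho\max_{\mathcal G}w_f+\gamma\max_{\mathcal G_0^x}w_f .$$
Together with (A.1), these give $\partial_tu_t\le\mathcal Au_t-u_t$.

We claim that $v_t$ satisfies the reverse inequality. Let $R,R_0,R_1$ be the numbers of patterns of $\mathcal G,\mathcal G_0^x,\mathcal G_1^x$ on $Y$. Then $R\ge\max(R_0,R_1)$ and $N_{\mathcal G}(Y+x)=R_0+R_1$. Abbreviate $\varphi=\varphi(\xi+Y)$ and $\varphi_x=\varphi(\xi+Y+x)\le\varphi$. By (A.1),
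$$\begin{aligned}\partial_tv_t-\mathcal Av_t+v_t&=\mathbb E\int\Big(\gamma\varphi\,(R^b-R_1^b)+\varphi_x\big[\rho(R_0+R_1)^b-\gamma R_0^b-\rho R^b\big]\Big)dP(x)\\&\ge\mathbb E\int\varphi_x\big[\rho(R_0+R_1)^b+(\gamma-\rho)R^b-\gamma(R_0^b+R_1^b)\big]dP(x).\end{aligned}$$
The last bracket is symmetric in $R_0$ and $R_1$, so suppose $R_0\ge R_1$. Using $R\ge R_0$ and $\gamma>\rho$, it is at least
$$\rho\big[(R_0+R_1)^b-R_0^b-(2^b-1)R_1^b\big].$$
This vanishes at $R_0=R_1$ and is non-decreasing in $R_0$ because $b>1$. The claim follows.

*3. Comparison.* The function $d_t=e^t(u_t-v_t)$ satisfies $d_t\le\int_0^t\mathcal Ad_s\,ds$. It is bounded by some $D\ge0$, uniformly in $t\le\lambda$, $\mathcal G$ and $\xi$. Since $2\gamma+\rho\le2$, iteration gives $d_t\le D(2t)^j/j!$ for every $j$, so $d_t\le0$. In particular $u_\lambda(\mathcal F,\emptyset)\le v_\lambda(\mathcal F,\emptyset)=1$, which is (B.1). □

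Next we record the elementary properties of the exponent.

**LEMMA B.2.** *The minimum in* (5.1) *is finite and attained. The function $I$ is non-negative and convex. It is non-decreasing in $p$, and non-increasing and lower semicontinuous in $(q,h)$. It vanishes if $q\ge p$ or $h\ge p\log2$. Moreover,*
$$I(p,q,h)\le(\mathrm{kl}(q,p)-h)_+\quad\text{if }q\le1,\tag{B.2}$$
$$I(p,q,h)\le\mathrm{kl}(u,p)\quad\text{if }u:=q+h/\log2\le1 .\tag{B.3}$$

PROOF. For (B.2), take $\mu=(0,p,1-p)$ and $\nu=(0,q,1-q)$. This also covers (B.3) when $u=0$. For $u>0$, take $\nu=(h/\log2,q,1-u)$ and $\mu=(p\nu_*/u,\,pq/u,\,1-p)$. Then $\mathrm{kl}(\nu_*,\mu_*)\le\mathrm{KL}(\nu,\mu)=\mathrm{kl}(u,p)$.

Monotonicity in $(q,h)$ is clear, and with these two bounds it gives finiteness and the stated zeros. The objective is non-negative, jointly convex and lower semicontinuous, the constraints are linear, and $(\mu,\nu)$ ranges over a compact set. This gives attainment, convexity and lower semicontinuity. Monotonicity in $p$ follows from convexity, since $I\ge0$ and $I(0,q,h)=0$. □

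PROOF OF THEOREM 5.1, LOWER BOUND. Let $(\mu,\nu)$ attain the minimum in (5.1). Put
$$s=\mu_*,\qquad y=\frac{\mu_1}{1-s},\qquad k_*=\lfloor n\nu_*\rfloor,\qquad k_1=\lfloor n\nu_1\rfloor,\qquad J=\lfloor e^{nh}2^{-k_*}\rfloor .$$
Then $s<1$, $y<1$, $s+(1-s)y=p$ and $J\ge1$. Fix $s'\in(s,1)$ and an integer $L$ so large that $s'(1-n/L)+(1-s')y\ge p$.

The space is the disjoint union of $\{1,\dots,L\}$ and $\{0,1\}^J$. With probability $s'$, an observation is uniform on the first part. Otherwise it is a vector of $J$ independent Bernoulli($y$) variables. The class consists of the functions $f_{D,j}$, for $D\subset\{1,\dots,L\}$ and $1\le j\le J$. On the first part $f_{D,j}$ is the indicator of $D$, and on the second it is the $j$-th coordinate.

Consider the event that exactly $k_*$ observations fall in the first part, and that some coordinate $j$ equals one on exactly $k_1$ of the others. On this event, $N_n\le2^{k_*}J\le e^{nh}$. If $D$ is the set of unobserved points of the first part, then $Pf_{D,j}\ge p$ and $P_nf_{D,j}=k_1/n\le q$.

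The probability of this event does not depend on $L$ and is continuous in $s'$. Letting $s'\downarrow s$, we get
$$\pi_n(p,q,h)\ge\alpha\big(1-(1-\beta)^J\big)\ge\tfrac12\min(\alpha,J\alpha\beta),$$
where $\alpha=\mathbb P[\mathrm{Bin}(n,s)=k_*]$ and $\beta=\mathbb P[\mathrm{Bin}(n-k_*,y)=k_1]$.

Let $\kappa=(1-p)/(2en^2)$. Lemma A.1, with $d=1$ and with $d=2$, gives
$$\alpha\ge\kappa\,e^{-n\mathrm{kl}(\nu_*,\mu_*)},\qquad\alpha\beta\ge\kappa^2e^{-n\mathrm{KL}(\nu,\mu)} .$$
Also $J\ge\frac12e^{nh}2^{-n\nu_*}$. Hence $\pi_n(p,q,h)\ge\frac14\kappa^2e^{-nI(p,q,h)}$, and it remains to note that $16e^2<120$. □

PROOF OF THEOREM 5.1, UPPER BOUND. Fix $p$ and write $I(q,h)$ for $I(p,q,h)$. Since $\pi_n$ is non-decreasing and $I$ is lower semicontinuous in $(q,h)$, we may assume $q,h>0$. We may also assume $I(q,h)>0$.

*1. Choice of $a$ and $z$.* By convexity and monotonicity, there are $\theta,a\ge0$ such that
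$$I(q,h)+\theta q+ah\le I(q',h')+\theta q'+ah'\qquad\text{for all }q',h'\ge0 .\tag{B.4}$$
Taking $q'=q$ and $h'=\log2$ shows that $a>0$. Put
$$z=e^{-\theta/a},\qquad\bar a=\min(a,1),\qquad\zeta=e^{-\theta/\bar a},\qquad\chi(y)=(1-y+\zeta y)^{\bar a}.$$
The function $\chi$ is concave, and $\chi(y)\ge(1-y+zy)^a$. This is an equality for $a\le1$ and follows from convexity of $x\mapsto x^a$ for $a>1$.

*2. Choice of $\ell$.* For $x\in[0,1]$, let
$$c(x)=\max\big\{s2^{-a}+(1-s)\chi(y):\ s,y\in[0,1],\ s+(1-s)y=x\big\}.$$
This is the upper boundary of the convex hull of the point $(1,2^{-a})$ and the region under $\chi$. So $c$ is concave, $c\ge\chi$ and $c(1)\ge2^{-a}$. It is non-increasing because $c\le1=c(0)$.

If $\ell$ is a supporting line of $c$ at $p$, the triple $(a,z,\ell)$ is therefore admissible and $\ell(p)=c(p)$. Markov's inequality and (3.2) give
$$\pi_n(p,q,h)\le e\sqrt n\,\exp\big(n(\theta q+ah+\log c(p))\big).$$
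By (B.4), it remains to find $q',h'$ with $I(q',h')+\theta q'+ah'\le-\log c(p)$.

*3. Matching the example.* Let $(s,y)$ attain $c(p)$, and put
$$\hat s=\frac{s2^{-a}}{c(p)},\qquad\hat y=\frac{\zeta y}{1-y+\zeta y},$$
$$\mu=\big(s,(1-s)y,(1-s)(1-y)\big),\qquad\nu=\big(\hat s,(1-\hat s)\hat y,(1-\hat s)(1-\hat y)\big).$$
Then $\mu_0=1-p$ and $\mathrm{KL}(\nu,\mu)=\mathrm{kl}(\hat s,s)+\Delta$, where $\Delta=(1-\hat s)\,\mathrm{kl}(\hat y,y)$.

Take $q'=\nu_1$. If $a\le1$, take $h'=\hat s\log2+\Delta$, so that $I(q',h')\le\mathrm{kl}(\hat s,s)$. If $a>1$, take $h'=\hat s\log2$, so that $I(q',h')\le\mathrm{kl}(\hat s,s)+\Delta$. In both cases,
$$\begin{aligned}I(q',h')+\theta q'+ah'&\le\mathrm{kl}(\hat s,s)+a\hat s\log2+(1-\hat s)\big(\bar a\,\mathrm{kl}(\hat y,y)+\theta\hat y\big)\\&=\mathrm{kl}(\hat s,s)+a\hat s\log2-(1-\hat s)\log\chi(y)\\&=-\log c(p).\end{aligned}$$
Each equality is the equality case of (A.2). □

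PROOF OF COROLLARY 5.1. (a) Let $n\delta=\varepsilon+1+3\log n$, and put $U_{kj}=U(k/n,\,j\log2/n,\,\delta)$ for integers $0\le k,j\le n$. Consider the event
$$\{N_n\le2^j\ \text{ and }\ \exists f:\ S_n(f)\le k,\ Pf>U_{kj}\}.$$
It is empty if $U_{kj}=1$, which is the case when $k=n$ or $j=n$. Otherwise, letting $p\downarrow U_{kj}$ in Theorem 5.1 bounds its probability by $e\sqrt n\,e^{-n\delta}$. The union of these events thus has probability at most $en^{5/2}e^{-n\delta}\le e^{-\varepsilon}$. Outside it, take $k=S_n(f)$ and $j=\lceil\log_2N_n\rceil$, and use the monotonicity of $U$ in $h$.

(b) Let $n\delta=\varepsilon-5-6\log n$, $q=k/n$, $h=(\log N)/n$ and $p=U(q,h,\delta)-1/n$. Suppose that $p>\Psi(k,N)$. Then $0<p\le1-1/n$ and $I(p,q,h)\le\delta$, so
$$\pi_n(p,q,h)\ge\frac{e^{-n\delta}}{120\,n^6}=\frac{e^5}{120}\,e^{-\varepsilon}>e^{-\varepsilon}.$$
By monotonicity, the bound $\Psi$ fails on the event defining $\pi_n(p,q,h)$. This is a contradiction. □

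PROOF OF THEOREM 5.2. Assume (b). Take $a=A/B$, $z=e^{-K/A}$ and $\ell(y)=1-y/B$. The third condition in (5.2) says that $\ell(1)\ge2^{-a}$. If $a\le1$, the first condition gives
$$(1-y+zy)^a\le1-a(1-z)y\le\ell(y).$$
If $a>1$, the second gives
$$(1-y+zy)^a\le1-(1-z^a)y\le\ell(y).$$
The triple is therefore admissible, and (3.1) reads
$$\mathbb E\exp\Big(\frac1B\sup_{f\in\mathcal F}\big(nPf-KS_n(f)-A\log N_n\big)\Big)\le2 .$$
Markov's inequality gives (a) with $C=B\log2$.

Conversely, assume (a). If $p>Kq+Ah+B\delta$ with $\delta>0$, then taking $\varepsilon=n\delta$ shows that $\pi_n(p,q,h)\le e^{-n\delta}$ for large $n$. Theorem 5.1 then gives $I(p,q,h)\ge\delta$. Hence, for all $p\in(0,1)$ and $q,h\ge0$,
$$p\le Kq+Ah+B\,I(p,q,h).$$
For $z\in(0,1)$, apply this with $(q,h)$ equal to $(zp,\mathrm{kl}(zp,p))$, to $(zp,0)$ and to $(0,zp\log2)$. By (B.2) and (B.3), $I$ is zero in the first case and at most $\mathrm{kl}(zp,p)$ in the other two.

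Divide by $p$ and let $p\to0$. Since $\mathrm{kl}(zp,p)/p\to\eta(z):=1-z+z\log z$, we obtain
$$1\le Kz+A\eta(z),\qquad1\le Kz+B\eta(z),\qquad1\le Az\log2+B\eta(z).$$
The respective choices $z=e^{-K/A}$, $z=e^{-K/B}$ and $z=2^{-A/B}$ give (5.2). □

PROOF OF PROPOSITION 5.1. For $q\le p$, let $g(u)=\mathrm{kl}(u,p)+(u-q)_+\log2$. The derivative of $\mathrm{kl}(\cdot,p)$ equals $-\log2$ at $p_0$. So $g$ decreases strictly up to $\max(q,p_0)$ and increases afterwards.

For a feasible pair $(\mu,\nu)$, put $u=\nu_*+\nu_1\le q+h/\log2$. Merging two symbols gives $\mathrm{KL}(\nu,\mu)\ge\mathrm{kl}(u,p)$, and we have $\nu_*\ge(u-q)_+$. The second term in (5.1) is thus at least $g(u)-h$. Together with $I\ge0$, this gives the lower bounds in (i) and (ii). The upper bounds are (B.2) and (B.3).

For (iii), part (ii) gives, for all small $h>0$,
$$I(p,q,h)+h=g(q+h/\log2)<g(q)=\mathrm{kl}(q,p).$$
The left side is convex in $h$ and equals $\mathrm{kl}(q,p)$ at $h=\mathrm{kl}(q,p)$. The strict inequality therefore holds on the whole open interval.

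For (iv), put $u_0=h/\log2$. The upper bound is (B.3), and by (ii) only the lower bound for $p_0<u_0<p$ remains. Choose $a\in(0,1)$ with $u_0=p2^{-a}/(1-p+p2^{-a})$. A feasible pair has $\nu=(u,0,1-u)$ and $\mu_*=s\le p$. Averaging the two terms of (5.1) with weights $1-a$ and $a$, and then using (A.2), we see that their maximum is at least
$$\mathrm{kl}(u,s)+a(1-u)\log\frac{1-s}{1-p}+au\log2-ah\ \ge\ -\log\big(s2^{-a}+(1-s)^{1-a}(1-p)^a\big)-ah .$$
By the arithmetic-geometric mean inequality and $1-a\le2^{-a}$,
$$(1-s)^{1-a}(1-p)^a\le1-p+(1-a)(p-s)\le1-p+2^{-a}(p-s).$$
Hence $I(p,0,h)\ge-\log(1-p+p2^{-a})-au_0\log2$, which equals $\mathrm{kl}(u_0,p)$ by the equality case of (A.2). □
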